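# On the exact memory cost of adversarially robust interpolation in regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that interpolates noisy data cannot be robust once the attack radius exceeds the spacing of the training inputs. In high dimension this spacing is large, and the attacks of interest lie below it. We show that there the damage of interpolation is governed by the size of the model, and we determine it exactly. Suppose the $n$ inputs are uniform on the sphere in $\mathbb R^d$, the noise is $N(0,\sigma^2)$, and the attack has angular radius $r<\varphi=\arcsin(n^{-1/d})$. Among estimators that fit the data within $\delta$ and take values in a class of entropy $B$, the minimax adversarial risk converges, as $d\to\infty$, to

$$\big[\sigma\tilde\Phi^{-1}\big((\kappa\wedge1)/2\big)-\delta\big]_+^2,\qquad \kappa=\lim\frac{B}{nd\,\log\{\sin\varphi/\sin(\varphi-r)\}},$$

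where $\tilde\Phi$ is the Gaussian tail function. The formula covers polynomial, exponential and superexponential sample sizes. The $n^{-1/d}$ threshold of nonparametric regression and the scaling of the law of robustness are two of its limiting cases. Isoperimetry alone gives a weaker lower bound, and our proof rests on a new container theorem for subsets of the sphere.

**KEY WORDS: Adversarial robustness, interpolation, minimax risk, model size, container theorem.**

## 1 Introduction

Interpolation of noisy data is compatible with optimal prediction on clean inputs (Belkin et al., 2019; Chhor et al., 2024). Peng and Yang (2026) asked whether it is also compatible with robustness to perturbations of future inputs, and whether it helps to explain the fragility of deep neural networks (DNNs). In fixed dimension $d$ they found the minimax adversarial rate over all interpolators. In particular, no exact interpolator is consistent when $nr^d\gtrsim1$, because the adversary can move a test input onto a noisy training input.

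This mechanism needs a radius comparable to $n^{-1/d}$. For $n=10^6$ and $d=40$ that number is about $0.7$. Below it, Peng and Yang found a blessing of dimensionality: an interpolator can confine the noise to spikes so narrow that the adversary rarely reaches one. However, a narrow spike records the position of a training input accurately, and a model of limited size cannot record many positions.

The law of robustness of Bubeck and Sellke (2023) does account for model size. It bounds the order of the Lipschitz constant, and its authors leave open how that constant relates to robust test error. Neither theory gives the adversarial risk that an interpolator of a given size must incur. We determine this risk.

### 1.1 Contributions

First, we find the exact cost of hiding one noisy label from the adversary. It is

$$d\log\frac{\sin\varphi}{\sin(\varphi-r)}\ \text{ nats},\qquad \sin\varphi=n^{-1/d}.$$

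No architecture or training algorithm can reduce this cost by sharing parameters among observations.

Second, we obtain the limiting minimax risk with its constant, as a function of model size, sample size, dimension, attack radius and interpolation degree. An optimal estimator hides the largest residuals that it can afford and leaves the rest exposed. This gives a sharp threshold on the size at which interpolation becomes harmless.

Third, we prove a container theorem. A set that stays away from typical points must be very small, except for a part that is too simple to be adapted to $n$ observations. Its quantitative form improves on isoperimetry by exactly the amount needed.

### 1.2 Other related work

*Interpolation and adversarial risk.* Our risk and interpolation constraint are those of Peng and Yang (2026), and we borrow their device of modifying a base estimator near the data. Particular interpolators are analysed by Donhauser et al. (2021), Hao and Zhang (2024) and Hou (2026).

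*Laws of robustness.* Following a conjecture of Bubeck et al. (2021), Bubeck and Sellke (2023) showed that fitting noise with a class of entropy $B$ forces a Lipschitz constant of order at least $\sqrt{nd/B}$. Wu et al. (2023) proved the size-free bound $n^{1/d}$. Recent work treats arbitrary weights (Shmalo, 2026), log-concave inputs (Peter, 2026), average classification margins (von Berg et al., 2026) and connections with robust generalization (More et al., 2026). Goswami et al. (2017) proved an analogous space bound for distance-sensitive Bloom filters. These results concern orders of magnitude. When $\log n=o(d)$, the geometric part of our lower bound is the isoperimetric argument of Bubeck and Sellke. For larger samples that argument is not sharp.

*Sources of the technique.* The term "container" comes from Balogh et al. (2015) and Saxton and Thomason (2015). Our proof uses the comparison of path length with entropy dissipation (Otto and Villani, 2000), the regularization of Lasry and Lions (1986), heat-flow transport (Kim and Milman, 2012) and soft covering (Wyner, 1975). It also uses low-degree approximation of Lipschitz functions (see Bizeul and Klartag, 2025). The idea that a log-Sobolev deficit should control a decomposition into simple pieces appears in Eldan et al. (2020).

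### 1.3 Outline

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Problem setup

### 2.1 Basic settings

Let $\mathcal X$ be the unit sphere in $\mathbb R^d$, with uniform distribution $\mu$ and angular distance $\angle$. We observe $n$ independent copies $(X_i,Y_i)$ of

$$Y=f^*(X)+\xi,\qquad X\sim\mu,\quad \xi\sim N(0,\sigma^2),$$

where $\xi$ is independent of $X$, $\sigma>0$ is fixed, and $f^*$ is Borel with $|f^*|\le1$. Limits are taken as $d\to\infty$ and are uniform in $f^*$.

Write $B(x,r)=\{z:\angle(x,z)<r\}$ and $A^r=\bigcup_{x\in A}B(x,r)$. Put

$$s\triangleq n^{-1/d},\qquad \varphi\triangleq\arcsin s .$$

To first order, $\varphi$ is the distance from a test input to the nearest training input.

**Assumption 1.** We have $n\ge d$, $\log n=o(d^2)$ and $\limsup r/\varphi<1$. Moreover, either $\liminf r/\varphi>0$ or $\log n=o(dr^2)$.

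Thus $r$ may be any fixed fraction of $\varphi$. For polynomial $n$, it may be as small as any $r\gg\sqrt{(\log d)/d}$.

For $0<\beta\le1$, let $\mathcal H(\beta,L)$ consist of the functions with $|f|\le1$ and $|f(x)-f(z)|\le L\angle(x,z)^\beta$. The constant $L$ may depend on $d$.

**Assumption 2.** $L\min(\varphi,d^{-1/2})^\beta\to0$.

This assumption makes robust estimation possible without interpolation. It is not used in the lower bound. When $n^{1/d}\gg\sqrt d$, it allows targets of nonvanishing variance, such as $\sin(\sqrt d\,x_1)$. For smaller samples the targets are nearly constant in $L_2$. Robustness forces this whenever $r\sqrt d\to\infty$, because any two sets of nonvanishing measure then come within distance $r$.

### 2.2 Adversarial risks

Define

$$D_f(x)\triangleq\sup_{x'\in B(x,r)}|f(x')-f^*(x)|,\qquad R_r(\hat f,f^*)\triangleq\mathbb E\,D_{\hat f}(X)^2,$$

where $X$ is a new input. The attack is an $\ell_2$ attack of radius $2\sin(r/2)$ within $\mathcal X$.

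### 2.3 Interpolating estimators of limited size

The *size* of a function class is the logarithm of the least number of Borel functions needed to approximate each of its members within $1/d$ in the supremum norm. A model stored in $b$ bits has size at most $b\log2$.

Fix $\delta\ge0$. A function $f$ *$\delta$-interpolates* if $\max_i|f(X_i)-Y_i|\le\delta$. Let $\mathcal I(\delta,B)$ be the set of estimator sequences that take values in a nonrandom class of size at most $B=B_d$ and $\delta$-interpolate with probability tending to one. We ask two questions.

**Q1.** What is the smallest adversarial risk attainable in $\mathcal I(\delta,B)$?

**Q2.** How large must a model be for interpolation to be harmless?

## 3 Main results

### 3.1 Minimax risk

For $0<r<\varphi$ and $\kappa\ge0$, define

$$c(r)\triangleq\log\frac{\sin\varphi}{\sin(\varphi-r)},\qquad \omega(\kappa)\triangleq\Big[\sigma\tilde\Phi^{-1}\Big(\frac{\kappa\wedge1}{2}\Big)-\delta\Big]_+,$$

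with $\omega(0)=\infty$. We abbreviate $c=c(r)$.

The quantity $dc$ has a simple interpretation. About $n$ caps of radius $\varphi$ cover the sphere, so $n$ spikes escape the adversary if each has radius slightly below $\varphi-r$. Locating one spike costs $d\log\{1/\sin(\varphi-r)\}$ nats. The order of the spikes need not be stored, which saves $\log n=d\log(1/\sin\varphi)$ nats per spike. The first theorem says that no other use of the memory does better.

**Theorem 1 (Lower bound).** *Suppose Assumption 1 holds and $\limsup B/(ndc)\le\kappa<\infty$. Fix $\varepsilon>0$ and a class of size at most $B$. With probability tending to one, every $\delta$-interpolating $f$ in the class satisfies*

$$\int 2\tilde\Phi\Big(\frac{D_f(x)+\delta}{\sigma}\Big)\,d\mu(x)\le\kappa+\varepsilon. \tag{3.1}$$

*Consequently, $\liminf R_r(\hat f,f^*)\ge\omega(\kappa)^2$ for every $\hat f\in\mathcal I(\delta,B)$.*

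The bound holds at every regression function, even if the estimator knows it. If $\kappa=0$, then (3.1) shows that the loss diverges at all but a vanishing fraction of test inputs.

The following construction attains the bound. It has two small parameters $\varepsilon,\eta>0$, and its details are in Section A.3.

**Step 1.** Take a base estimator $\tilde f$ with values in a class of size $o(n)$, such that

$$|\tilde f|\le1,\qquad R_r(\tilde f,f^*)\to0. \tag{3.2}$$

**Step 2.** Put $w=\omega(\kappa)+\varepsilon$, $\theta=\varphi-(1+\eta)r$ and $\theta'=\theta+\eta r/2$. For each $i$ with $|Y_i-\tilde f(X_i)|>w+\delta$, choose a point within distance $\theta$ of $X_i$ from a fixed codebook. Let $\mathcal Z$ be the set of chosen points, and define

$$\Gamma(x)=\frac{2d}{\cos\theta-\cos\theta'}\sum_{z\in\mathcal Z}\big(\langle z,x\rangle-\cos\theta'\big)_+ .$$

**Step 3.** Let $g$ be a piecewise linear function of the first coordinate with $g(X_i)=Y_i$ for all $i$. Output

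$$\hat f=\operatorname{median}\{\tilde f-w-\Gamma,\ g,\ \tilde f+w+\Gamma\}. \tag{3.3}$$

**Theorem 2 (Upper bound).** *Suppose Assumption 1 holds, $B/(ndc)\to\kappa\in(0,\infty)$, and $\tilde f$ is as in Step 1. For suitable $\varepsilon,\eta\to0$, the estimator (3.3) belongs to $\mathcal I(\delta,B)$ and satisfies $\limsup R_r(\hat f,f^*)\le\omega(\kappa)^2$.*

**Example 1 (Base estimators).** Suppose Assumption 2 holds and $f^*\in\mathcal H(\beta,L)$. If $\varphi\ge d^{-1/2}$, the sample mean clipped to $[-1,1]$ meets the requirements of Step 1. In this case (3.3) is a ReLU network with two hidden layers and $O(n)$ units. If $\varphi<d^{-1/2}$, a clipped histogram estimator meets them. See Section A.5.

Under Assumptions 1 and 2, with $B/(ndc)\to\kappa\in(0,\infty)$, we therefore have the answer to Q1:

$$\boxed{\ \min_{\hat f\in\mathcal I(\delta,B)}\ \limsup_{d\to\infty}\ \sup_{f^*\in\mathcal H(\beta,L)}R_r(\hat f,f^*)=\Big[\sigma\tilde\Phi^{-1}\Big(\frac{\kappa\wedge1}2\Big)-\delta\Big]_+^2.\ } \tag{3.4}$$

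Without the interpolation constraint the limit is zero. All of (3.4) is thus damage caused by interpolation.

### 3.2 A container theorem

A union bound shows that placing a training input in a set of measure $e^{-ad}$ costs about $ad$ nats. Theorem 1 would follow if every set at distance $r$ from typical inputs had measure at most about $e^{-dc}$. This is false. A single cap of radius $\pi/2-r$ has measure about $(\cos r)^d$, which is exponentially larger when $\log n\gtrsim d$.

A single cap is, however, too simple to capture many random points. We show that every violation of the bound $e^{-dc}$ is simple in the same sense.

Let $\tan\vartheta=2\tan\varphi$ with $\vartheta\in(0,\pi/2)$, and let $X^x$ be uniform on $B(x,\vartheta)$. Call a Borel set $A$ *$r$-avoidable* if

$$\mathbb E\,\angle(X^x,A)\ge r\quad\text{for every }x\in A. \tag{3.5}$$

Borel subsets of an $r$-avoidable set are $r$-avoidable.

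**Theorem 3 (Containers).** *Suppose Assumption 1 holds and $\limsup n^{-1/d}<1$. For every $\varepsilon\in(0,1)$ there is $\varepsilon_0>0$ such that, for all large $d$, some family $\mathcal C$ of Borel sets has the following properties:*

1. *$\log|\mathcal C|\le ne^{-\varepsilon_0d}$;*
2. *$\mu(C)\le e^{-\varepsilon_0d}$ for every $C\in\mathcal C$;*
3. *every $r$-avoidable set $A$ satisfies $\mu(A\setminus C)\le e^{-(1-\varepsilon)dc}$ for some $C\in\mathcal C$.*

The first two properties imply that, with high probability, no container holds a fixed positive fraction of the sample. Hidden observations must then lie in $A\setminus C$, where each costs $dc$ nats.

### 3.3 Phase transitions

Formula (3.4) also answers Q2. The limiting risk is zero exactly when $\kappa\ge2\tilde\Phi(\delta/\sigma)$. The critical size is therefore

$$B^*=\mathbb P(|\xi|>\delta)\;nd\log\frac{\sin\varphi}{\sin(\varphi-r)}.$$

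Any fixed fraction of $B^*$ below one leaves a positive risk. As $\kappa\downarrow0$, the risk grows like $2\sigma^2\log(1/\kappa)$. The cost per hidden label has three regimes.

| Sample size | Cost $dc$, to first order |
|---|---|
| $\log n=o(dr^2)$ | $-d\log\cos r$ |
| $\log n\sim\alpha d$, $\alpha>0$ | $-d\log\big(\cos r-\sqrt{e^{2\alpha}-1}\,\sin r\big)$ |
| $\log n\gg d$ | $-d\log\big(1-rn^{1/d}\big)$ |

For exact interpolation, the equation $B=B^*$ gives the critical radius

$$r^*=\arcsin\big(n^{-1/d}\big)-\arcsin\big(n^{-1/d}e^{-B/(nd)}\big). \tag{3.6}$$

As $B/(nd)\to\infty$, this approaches $\varphi$, the spherical form of the threshold of Peng and Yang (2026). When $\log n\ll B/n\ll d$, it is asymptotic to $\sqrt{2B/(nd)}$, which is the scale of Bubeck and Sellke (2023) with its sharp constant.

### 3.4 The roles of sample size and dimension

The curse of sample size found by Peng and Yang begins well before training inputs come within reach of the adversary. More data require more labels to be hidden. They also make each label more expensive, since $c$ increases with $n$. For $n=10^6$, $d=40$ and $r=0.05$, the formula gives $c\approx0.052$. Isoperimetry alone gives $-\log\cos r\approx0.00125$.

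The blessing of dimensionality, in turn, depends on memory. With unlimited size, the critical radius $\varphi$ increases with $d$. In the range $\log n\ll B/n\ll d$, the radius (3.6) decreases like $d^{-1/2}$.

### 3.5 Implications for DNNs

**Corollary 1.** *Suppose Assumption 1 holds. Let $\hat f$ be a network of any fixed architecture with $p$ weights of $q$ bits each, trained by any algorithm. If it $\delta$-interpolates with probability tending to one, then*

$$\liminf R_r(\hat f,f^*)\ge\omega\Big(\limsup\frac{pq\log2}{ndc}\Big)^2 .$$

This is Theorem 1 for a class of at most $2^{pq}$ functions. It also applies when the network sees $G(X)$, where $G$ is a fixed $\ell$-Lipschitz map into any metric space and the attack has radius $\ell r$ there. Indeed, composition with $G$ does not increase size. The relevant $d$ is then the latent dimension of the data.

## 4 Discussion

Below the spacing of the data, interpolation is harmless precisely when the model can afford to record where its badly fitted labels lie. Formula (3.4) gives the risk when it cannot.

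The results have several limits. They are asymptotic in $d$, and the proof gives no useful rate of convergence. The exact constant is specific to spherical inputs and Euclidean attacks. Radii with both $r=o(\varphi)$ and $dr^2=O(\log n)$ are not covered. Finally, Theorem 2 bounds the entropy of a function class. Its codebook can be exponentially large, and a direct list of the network's weights may need more bits. Whether gradient training can approach $B^*$ remains open.

# Appendix

## A.1 Notation and preliminaries

Let $\operatorname{cap}(\theta)=\mu(B(x,\theta))$. The formula $\operatorname{cap}(\theta)=\int_0^\theta\sin^{d-2}\big/\int_0^\pi\sin^{d-2}$ gives

$$(\pi d)^{-1}\sin^{d-1}\theta\le\operatorname{cap}(\theta)\le\sin^{d-1}\theta,\qquad \theta\le\pi/2. \tag{A.1}$$

For a density $p$ on $\mathbb R^d$, let $\operatorname{Ent}(p)=-\int p\log p$. Its entropy power is $N(p)=(2\pi e)^{-1}e^{2\operatorname{Ent}(p)/d}$, and its Fisher information is $J(p)=\int|\nabla\log p|^2p$. Mutual information is denoted by $I$. We use the following standard facts.

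**(F1)** If $\mu(A)\ge\operatorname{cap}(\theta)>0$, then $\mu(A^r)\ge\operatorname{cap}(\theta+r)$. Hence a 1-Lipschitz function on $\mathcal X$ has variance $O(1/d)$ (Ledoux, 2001).

**(F2)** Let $p$ have a finite second moment, and put $p_t=p*N(0,tI_d)$. Then $N(p_t)\ge N(p)+t$, $J(p_t)\le J(p)$, and $\frac{d}{dt}\operatorname{Ent}(p_t)=J(p_t)/2$ (Dembo et al., 1991). By Jensen's inequality, the first inequality also holds for conditional entropies.

**(F3)** Suppose $p=e^{-U}$, where $U$ is $a$-strongly convex and $\nabla U$ is $b$-Lipschitz. Then $b^{-1}I_d\preceq\operatorname{Cov}(p)\preceq a^{-1}I_d$. These are the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976).

**(F4)** An $\ell$-Lipschitz map from standard Gaussian space into $\mathbb R^d$ is within squared $L_2$ distance $\ell^2d/k$ of its projection onto polynomials of degree at most $k$. This follows from the Hermite expansion, because its Jacobian has squared Frobenius norm at most $\ell^2d$.

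Passing to subsequences, we may assume one of two cases.

*Case I: $s\to1$.* Assumption 1 gives $\log n=o(dr^2)$. Thus $\cot\varphi=o(r)$ and $c\sim-\log\cos r\asymp r^2$. In this case we redefine $\vartheta=\pi$, so that $X^x\sim\mu$ in (3.5).

*Case II: $\limsup s<1$.* Here $r\asymp\varphi\asymp\vartheta\asymp s$ and $c\asymp1$.

In both cases $\log(d/s)=o(dc)$. From $c(r)=\int_0^r\cot(\varphi-v)\,dv$ we obtain, for small fixed $\eta>0$,

$$c((1\pm\eta)r)=(1+O(\eta))c,\qquad c(\eta r)\asymp_\eta c. \tag{A.2}$$

If $v/\varphi$ stays in a compact subset of $[0,1)$, then (A.1) gives

$$n\operatorname{cap}(\varphi-v)=\exp\{-d\,c(v)+o(dc)\}. \tag{A.3}$$

Also $n\operatorname{cap}(\vartheta)\to\infty$. In Case II this follows from $\sin\vartheta/\sin\varphi=2/\sqrt{1+3s^2}$.

Finally, uniformly over $x$ and nonempty $A$,

$$\mathbb E\big|\angle(X^x,A)-\mathbb E\angle(X^x,A)\big|=o(r). \tag{A.4}$$

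In Case I this is (F1). In Case II, write $X^x=x\cos\psi+v\sin\psi$, where $v$ is a uniform unit vector orthogonal to $x$ and is independent of $\psi\le\vartheta$. By (A.1), $\mathbb E|\psi-\vartheta|=o(r)$. At $\psi=\vartheta$, the distance to $A$ is an $O(r)$-Lipschitz function of $v$, so (F1) applies.

## A.2 Proof of Theorem 1

Theorem 3 is proved in Section A.4. Its conclusion also holds in Case I, with $\mathcal C=\{\emptyset\}$. Indeed, if $A$ is $r$-avoidable, then (A.4) gives $\mu(A^{r'})\le1/2$ for some $r'=(1-o(1))r$. By (F1) and (A.1),

$$\mu(A)\le\operatorname{cap}(\pi/2-r')\le e^{-(1-o(1))dc}.$$

Fix a small $\varepsilon>0$. Choose a fixed number $T$ of disjoint intervals $J$ of length $\varepsilon$ whose union contains $y+\xi$ with probability at least $1-\varepsilon$, for every $|y|\le1$. Let $\mathcal G$ be a $1/d$-net of the class with $|\mathcal G|\le e^B$. For $g\in\mathcal G$, put

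$$A_{g,J}=\{x:\operatorname{dist}(g(x),J)\le\delta+\varepsilon\},$$

$$A'_{g,J}=\{x\in A_{g,J}:\mathbb E\angle(X^x,A_{g,J})\ge(1-\varepsilon)r\}.$$

Each $A'_{g,J}$ is $(1-\varepsilon)r$-avoidable. Let $C_{g,J}$ be its container.

*Few observations are hidden.* By (A.2), the set $\bigcup_J(A'_{g,J}\setminus C_{g,J})$ has measure at most $e^{-(1-C_1\varepsilon)dc}$ for a constant $C_1$. The probability that it contains at least $n(\kappa+\varepsilon)/(1-C_1\varepsilon)$ inputs is at most $2^ne^{-(\kappa+\varepsilon)ndc}$. This bound is $o(e^{-B})$, since $dc\to\infty$.

A given container holds at least $\varepsilon n/T$ inputs with probability at most $2^ne^{-\varepsilon_0d\varepsilon n/T}$, and there are at most $e^n$ containers. Therefore, with probability tending to one,

$$\#\Big\{i:X_i\in\bigcup_JA'_{g,J}\Big\}\le(\kappa+O(\varepsilon))n\quad\text{for all }g\in\mathcal G. \tag{A.5}$$

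*The remaining observations are exposed.* Define

$$\hat p_J(x)=\frac{\#\{i:Y_i\in J,\ X_i\in B(x,\vartheta)\}}{n\operatorname{cap}(\vartheta)},\qquad p_J(x)=\mathbb P\big(f^*(X^x)+\xi\in J\big).$$

Then $\hat p_J(x)$ has mean $p_J(x)$ and variance at most $1/(n\operatorname{cap}(\vartheta))$. Hence $\sum_J\|\hat p_J-p_J\|_{L_1(\mu)}\to0$ in probability. This convergence does not involve $g$.

Let $f$ be a $\delta$-interpolating member of the class, and let $g\in\mathcal G$ be within $1/d\le\varepsilon$ of it. If $Y_i\in J$, then $X_i\in A_{g,J}$. If also $X_i\notin A'_{g,J}$, then (A.4) shows that all but a fraction $o(1)$ of $B(X_i,\vartheta)$ lies in $A_{g,J}^r$. Sum over $i$, use (A.5), and replace $\hat p_J$ by $p_J$. This gives

$$\int\sum_Jp_J(x)\,1\{x\notin A_{g,J}^r\}\,d\mu(x)\le\kappa+O(\varepsilon). \tag{A.6}$$

If $x\in A_{g,J}^r$, then all of $J$ is within $D_f(x)+\delta+3\varepsilon$ of $f^*(x)$. Among intervals of a given length, the centred one has the largest Gaussian probability. The integrand in (A.6) is therefore at least

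$$2\tilde\Phi\big((D_f(x)+\delta+3\varepsilon)/\sigma\big)-\varepsilon .$$

Since $\tilde\Phi$ is Lipschitz, (3.1) follows after renaming $\varepsilon$.

The function $\tilde\Phi$ is decreasing and convex on $[0,\infty)$. Jensen's inequality and (3.1) give $\int D_f\,d\mu\ge\omega(\kappa+\varepsilon)$. Thus $\liminf R_r(\hat f,f^*)\ge\omega(\kappa+\varepsilon)^2$, and we let $\varepsilon\downarrow0$. ∎

## A.3 Proof of Theorem 2

Fix $\varepsilon>0$, and choose $\kappa'$ with $\mathbb P(|\xi|>\omega(\kappa)+\delta+\varepsilon/2)<\kappa'<\kappa\wedge1$.

*The selected observations.* Hoeffding's inequality, a union bound over a net of $e^{o(n)}$ functions, and (3.2) give $n^{-1}\sum_i|\tilde f(X_i)-f^*(X_i)|\to0$ in probability. Hence Step 2 selects at most $\kappa'n$ indices with probability tending to one.

*The codebook.* A collection of $Q=\lceil\log(nd)/\operatorname{cap}(\theta)\rceil$ independent uniform caps of radius $\theta$ leaves expected measure at most $1/(nd)$ uncovered. Fix a collection that does at least as well, and use its centres as the codebook. It covers all inputs with probability at least $1-1/d$. By (A.2) and (A.3), the logarithm of the number of possible sets $\mathcal Z$ is at most

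$$\kappa'n\log\frac{eQ}{\kappa'n}=\kappa'\big(1+O(\eta)+o(1)\big)ndc. \tag{A.7}$$

*The function $g$.* The first coordinates $T_i$ of the inputs have density at most $\sqrt d$. Consider grids on $[-1,1]$ with meshes $h=1/(nd^4)$ and $h'=h/n$. Call $i$ crowded if another $T_j$ is within $3h$ of $T_i$. With probability tending to one, at most $n/d^2$ indices are crowded, all gaps exceed $3h'$, and $\max_i|Y_i|\le d$. The first two claims follow from Markov's inequality, and the third from $\log n=o(d^2)$.

Set $g=Y_i$ on the grid interval containing $T_i$, using the fine grid for crowded indices and the coarse grid otherwise. These intervals are disjoint. Extend $g$ linearly between them and constantly at the ends. Rounding its values to multiples of $1/d$ gives a net with at most

$$(2ed^4)^n\,(2n^2d^4+1)^{n/d^2}\,(2d^2+1)^n=e^{O(n\log d)}$$

elements.

*Size and fit.* If any of the preceding events fails, output $\tilde f$. The median is 1-Lipschitz in the maximum norm. The size of the resulting class is thus at most (A.7) plus $O(n\log d)$, which is less than $B$ for small $\eta$ and large $d$.

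At a selected input, $\Gamma\ge2d$, so $\hat f(X_i)=Y_i$. At any other input, $Y_i$ is within $\delta$ of the interval $\tilde f(X_i)\pm w$. Hence $\hat f$ $\delta$-interpolates.

*Risk.* We always have $|\hat f|\le d$. If $B(x,r)$ does not meet $\{\Gamma>0\}$, then $D_{\hat f}(x)\le D_{\tilde f}(x)+w$. The remaining points have measure at most $n\operatorname{cap}(\varphi-\eta r/2)$, which is $o(d^{-2})$ by (A.2) and (A.3). Therefore $\limsup R_r(\hat f,f^*)\le(\omega(\kappa)+\varepsilon)^2$. Letting $\varepsilon$ and the corresponding $\eta$ tend to zero slowly enough completes the proof. ∎

## A.4 Proof of Theorem 3

We run a diffusion from an avoidable set that is too large, and find a region where its density has a small logarithmic gradient. Near that region we build a regular measure and approximate it by far fewer than $n$ polynomial images of a Gaussian. These yield a container for part of the set, and iteration finishes the proof.

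We are in Case II. Put $c_0=(1-\varepsilon)c$. Until the final step, $A$ is an $r$-avoidable set with $\mu(A)\ge e^{-c_0d}$. Constants never depend on $A$ or $d$.

### A.4.1 A region with small gradient

Let $\gamma=N(0,s^{-2}I_d)$ and $R=\sqrt d/s$. Let $U_t$ be the Ornstein–Uhlenbeck process with generator $\Delta-s^2x\cdot\nabla$, which is reversible for $\gamma$. At each time,

$$U_t=e^{-s^2t}U_0+s^{-1}\big(1-e^{-2s^2t}\big)^{1/2}G,$$

with $G$ standard Gaussian and independent of $U_0$. Start the process from $\gamma$ conditioned on $x/|x|\in A$. Write its law as $\nu_t=f_t\gamma$, and put $h_t=\log f_t\le c_0d$.

By rotation invariance, $s|U_t|$ has the $\chi_d$ distribution for every $t$. The Gaussian kernel writes $h_t$ as a quadratic plus a log-Laplace transform, so

$$\nabla^2h_t\succeq-\frac{s^2}{e^{2s^2t}-1}I_d\succeq-\frac1{2t}I_d. \tag{A.8}$$

The definition of $c$ gives

$$\int_0^c(e^{2u}-s^2)^{-1/2}du=\frac{\arcsin s-\arcsin(se^{-c})}{s}=\frac rs .$$

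We can therefore fix $\eta\in(0,1/12)$ and $\varepsilon_1>0$ such that $\lambda(u)\triangleq(e^{2u-8\eta}-s^2)^{1/2}$ is bounded away from zero for $u\ge0$ and

$$\int_0^{c_0}\frac{du}{\lambda(u)}\le\frac rs-4\varepsilon_1. \tag{A.9}$$

In particular, $n\ge e^{4\eta d}$. Define $t_1\asymp1$ by $e^{-s^2t_1}=\cos\vartheta$.

**Lemma 1.** *There are constants $t_0,u_0>0$ with the following property. For large $d$, there exist $t\in[t_0,t_1]$, $u\in[u_0,c_0]$ and a compact set $E$ with $\nu_t(E)\ge d^{-2}$ on which*

$$h_t\ge ud,\qquad|\nabla h_t|\le\sqrt d\,\lambda(u+1/d),\qquad\big||x|/R-1\big|\le d^{-1/4}.$$

*Proof.* Put $a_t=|\nabla h_t|/\sqrt d$. For a bounded continuous $w\ge0$, define

$$\Psi(y)=\int_1^y(y-v)\,w(d^{-1}\log v)\,\frac{dv}v .$$

Then $\Psi\ge0$, $\Psi''(y)=w(d^{-1}\log y)/y$, and $\Psi(0)\le\sup w$. For $1\le y\le e^{c_0d}$ we have $\Psi(y)\le yd\int_0^{c_0}w$. Integrating the identity $\frac d{dt}\int\Psi(f_t)\,d\gamma=-\int\Psi''(f_t)|\nabla f_t|^2d\gamma$ gives

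$$\int_0^{t_1}\!\!\int w(h_t/d)\,a_t^2\,d\nu_t\,dt\le\int_0^{c_0}w+\frac{\sup w}d. \tag{A.10}$$

To justify the differentiation, first add a positive constant to $f_t$, and then remove it by Fatou's lemma.

The bounded function $x\mapsto R\angle(x/|x|,A)$ has gradient at most $R/|x|$, so it lies in $W^{1,2}(\gamma)$. Its mean under $\nu_0$ is zero. Its mean under $\nu_t$ has time derivative at most $\sqrt d\int(R/|x|)\,a_t\,d\nu_t$.

The angle between $U_0$ and $U_{t_1}$ is $(1+o_{\mathbb P}(1))\vartheta$. Given the starting direction, the direction of displacement is uniform and independent of this angle. Comparison with $X^x$ in (3.5) shows that the mean at time $t_1$ is at least $(1-o(1))Rr$.

By Cauchy–Schwarz and (A.10) with $w=1$, the factor $R/|x|$ can be replaced by one at a cost $o(1)$, because $\sqrt d/\chi_d\to1$ in $L_2$. By the same bounds, times below a small constant $t_0$ contribute at most $\varepsilon_1$. Thus

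$$\int_{t_0}^{t_1}\!\!\int a_t\,d\nu_t\,dt\ge\frac rs-\varepsilon_1-o(1). \tag{A.11}$$

Choose constants $w_0\ge t_1/\varepsilon_1$ and $u_0>0$ with $2u_0w_0\le\varepsilon_1$. Take

$$w(u)=\frac1{\lambda(u_+)}+w_0\min\{1,(2-u/u_0)_+\}.$$

By (A.9), $\int_0^{c_0}w\le r/s-3\varepsilon_1$. Let $S_t=\{h_t\ge u_0d,\ a_t\le\lambda(h_t/d)\}$. At every point,

$$a_t\le w(h_t/d)\,a_t^2+\frac1{4w_0}+\lambda(c_0)1_{S_t}.$$

Indeed, when $h_t<u_0d$ we use $a\le w_0a^2+1/(4w_0)$. At the other points outside $S_t$ we use $a\le a^2/\lambda$.

Combining this with (A.10) and (A.11) gives $\lambda(c_0)\int_{t_0}^{t_1}\nu_t(S_t)\,dt\ge\varepsilon_1$. For some $t$, therefore, $\nu_t(S_t)$ is bounded below by a positive constant. The shell in the statement has probability $1-o(1)$. Intersect it with $S_t$, and split the range of $h_t$ into $O(d)$ closed unit intervals. One of the resulting sets serves as $E$. ∎

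### A.4.2 Regularization

Write $h=h_t$, $\lambda=\lambda(u+1/d)$ and $K=1+1/(2t_0)$. For $z\in E$, define

$$q_z(x)=h(z)+\langle\nabla h(z),x-z\rangle-\frac K2|x-z|^2,\qquad H=\max_{z\in E}q_z .$$

The function $H+K|x|^2/2$ is convex. By (A.8), $H+\operatorname{dist}(\cdot,E)^2/2\le h$. For a constant $\Lambda\ge2K$, put

$$V(x)=\min_y\Big\{H(y)+\frac\Lambda2|x-y|^2\Big\},\qquad Z=\int e^Vd\gamma,\qquad\rho=Z^{-1}e^V\gamma .$$

Let $p$ be the Lebesgue density of $\rho$. In the next lemma, the constants in $O(\cdot)$ do not depend on $\Lambda$, and $d$ is large in terms of $\Lambda$.

**Lemma 2.** *The field $\nabla\log p$ is $(3\Lambda+1)$-Lipschitz, and*

$$\rho\le\frac{\nu_t}Z,\qquad0\le\log\frac1Z=O\Big(\frac d\Lambda\Big),\qquad\int e^{\operatorname{dist}(x,E)^2/2}\,d\rho\le\frac1Z .$$

*Moreover, $\int|x|^2d\rho=(1+O(\Lambda^{-1/2}))R^2$. There is a number $j$ with $1/2\le j=O(1)$ such that $J(p)\le jd$ and*

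$$\frac d2\log\big(N(p)\,j\big)\le\log n-4\eta d+O(d\Lambda^{-1/2}). \tag{A.12}$$

*Proof.* The objective defining $V$ is $(\Lambda-K)$-strongly convex in $y$. Its minimizer $y(x)$ is thus Lipschitz with constant $\Lambda/(\Lambda-K)\le2$. Hence $\nabla V(x)=\Lambda(x-y(x))$ is $3\Lambda$-Lipschitz. Comparing the objective at $y(x)$ and at $x$ gives

$$V+\frac{\Lambda-K}{2\Lambda^2}|\nabla V|^2+\frac12\operatorname{dist}(\cdot,E)^2\le h. \tag{A.13}$$

This proves $Z\le1$, $\rho\le\nu_t/Z$, and the exponential moment bound.

Replacing $H$ by $q_z$ in the minimization gives

$$V(x)\ge q_z(x)-\frac{|\nabla q_z(x)|^2}{2(\Lambda-K)},\qquad z\in E. \tag{A.14}$$

Take $x=z$ and integrate over $E$ to obtain

$$\log\frac1Z\le\frac{d\lambda^2}{2(\Lambda-K)}+2\log d .$$

Since $\int e^{h-V}d\rho=1/Z$, Jensen's inequality gives $\int(h-V)\,d\rho\le\log(1/Z)$. By (A.13),

$$\int|\nabla V|^2d\rho\le d\lambda^2+O(d/\Lambda),\qquad\int\operatorname{dist}(x,E)^2d\rho=O(d/\Lambda).$$

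The second bound and the shell condition give the stated second moment. Applying (A.14) with $z$ nearest to $x$ gives $\int V\,d\rho\ge ud-O(d\Lambda^{-1/2})$.

Now $p=Z^{-1}s^d(2\pi)^{-d/2}e^{V-s^2|x|^2/2}$. It follows that

$$N(p)\le s^{-2}\exp\{-2u+O(\Lambda^{-1/2})\}.$$

Integration by parts gives

$$J(p)=\int|\nabla V|^2d\rho+2ds^2-s^4\!\int|x|^2d\rho\le d\big(\lambda^2+s^2+O(\Lambda^{-1/2})\big).$$

We may thus take $j=\exp(2u-8\eta+C\Lambda^{-1/2})$ for a constant $C>0$. The level $u$ cancels in the product $N(p)j$. Since $s^{-d}=n$, this proves (A.12). ∎

### A.4.3 Decomposition into Lipschitz images of a Gaussian

**Lemma 3.** *Let $\ell\ge1$ and $0<\eta\le1/2$. There is an integer $m=m(\ell,\eta)$ with the following property. Suppose $p$ is a positive density with finite second moment, $\nabla\log p$ is $\ell$-Lipschitz, and $J(p)\le jd$ with $1/2\le j\le\ell$. Let $W_0\sim p$ and $G\sim N(0,I_{md})$ be independent. Then there is a $4^m$-Lipschitz map $F$ such that $W=F(W_0,G)$ has density $p$ and*

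$$\mathbb E|W-W_0|^2\le4m^2d,\qquad I(W_0;W)\le\frac d2\log\big(N(p)\,j\big)+\eta d .$$

*Proof.* Put $\tau=\eta/\ell$. For $0<t\le\tau$, we have $\nabla^2\log p_t(y)=t^{-2}\Sigma-t^{-1}I_d$. Here $\Sigma$ is the covariance of the density proportional to $p(x)e^{-|x-y|^2/(2t)}$. By (F3),

$$\frac t{1+t\ell}I_d\preceq\Sigma\preceq\frac t{1-t\ell}I_d .$$

The field $v_t=-\frac12\nabla\log p_t$ is therefore $\ell$-Lipschitz. It is continuous for $t\in[0,\tau]$, and $\partial_tp_t+\operatorname{div}(p_tv_t)=0$. Its backward flow is a map $T$ that sends $p_\tau$ to $p$ and has Lipschitz constant at most $e^{\ell\tau}\le2$. By (F2), the $L_2(p_\tau)$ norm of $T(y)-y$ is at most $\tau\sqrt{jd}/2$.

Define $W_{i+1}=T(W_i+\sqrt\tau G_i)$ with independent standard Gaussian vectors $G_i$, and let $W=W_m$. Every $W_i$ has density $p$. The Lipschitz and displacement bounds follow by composing the $m$ steps.

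Write $N=N(p)$ and $b_i=\exp\{-2I(W_0;W_i)/d\}$, with $b_0=0$. By (F2), the entropy power of $W_i+\sqrt\tau G_i$ is at most $Ne^{\tau j}$. Its conditional entropy power given $W_0$ is at least $Nb_i+\tau$. Data processing gives

$$b_{i+1}\ge e^{-\tau j}(b_i+\tau/N).$$

Summing this recursion, we obtain

$$b_m\ge\frac\tau N\cdot\frac{1-e^{-m\tau j}}{e^{\tau j}-1}\ge\frac{(1-e^{-m\tau/2})\,e^{-\eta}}{Nj}.$$

Choose $m$ so that $1-e^{-m\tau/2}\ge e^{-\eta}$. ∎

### A.4.4 Completing the proof of Theorem 3

Put $\varepsilon_0=\min(\eta,u_0)/16$. Fix $\zeta>0$ so small that $q_z(x)\ge u_0d/2$ whenever $z\in E$ and $|x-z|\le3\zeta\sqrt d$. Since $h\ge q_z$ and $\int e^hd\gamma=1$,

$$\gamma\{\operatorname{dist}(\cdot,E)\le3\zeta\sqrt d\}\le e^{-u_0d/2}. \tag{A.15}$$

Now fix $\Lambda$ large, and apply Lemmas 2 and 3 with $\ell=3\Lambda+1$. We obtain

$$Z\ge e^{-\varepsilon_0d/2},\qquad\rho\{\operatorname{dist}(\cdot,E)>\zeta\sqrt d\}=o(1),\qquad\int|x|^2d\rho\le2R^2,$$

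and $I(W_0;W)\le\log n-2\eta d$. From here on, constants may depend on $\Lambda$. Put $M=\lceil ne^{-\eta d}\rceil$, which tends to infinity.

*Step 1: the density ratio is often at most $M$.* Let $g(x,y)$ be the density of $(W_0,W)$ with respect to $\rho\otimes\rho$. Put $\Theta=\log\{n/g(W_0,W)\}$, so that $\mathbb E\Theta\ge2\eta d$.

Let $\phi(z)$ be the density proportional to $e^{-\sqrt d|z|}$. Its normalizing constant is $e^{O(d)}$. Since $p\le Z^{-1}e^{c_0d}s^d=e^{O(d)}/n$,

$$\Theta\le\log\frac{\phi(W-W_0)}{g(W_0,W)\,p(W)}+O(d)+\sqrt d\,|W-W_0| .$$

The ratio inside the logarithm has mean at most one, and $(\log_+x)^2\le x$. Hence $\mathbb E\Theta_+^2=O(d^2)$. Also $\mathbb E[\Theta1\{\Theta\ge\eta d\}]\ge\eta d$. Cauchy–Schwarz now gives

$$\mathbb P\{g(W_0,W)\le M\}\ge p_0$$

for a constant $p_0>0$.

*Step 2: $M$ starting points suffice.* Draw $x_1,\dots,x_M$ independently from $\rho$, and define

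$$\bar g(y)=\frac1M\sum_{i=1}^Mg(x_i,y)\,1\{g(x_i,y)\le M\},\qquad\Xi(i,G)=F(x_i,G).$$

We regard $\Xi$ as a random vector, with $i$ uniform on $\{1,\dots,M\}$ and $G$ Gaussian. Its law dominates $\bar g\rho$.

Since $\int g(x,y)\,\rho(dx)=1$, the expectation of $\int\bar g^2d\rho$ is at most 2. The quantity $\int\bar g\,d\rho$ is an average of $M$ independent variables in $[0,1]$, each with mean at least $p_0$. By the inequalities of Markov and Chebyshev, we can fix the $x_i$ so that

$$\int\bar g^2d\rho\le8,\quad\int\bar g\,d\rho\ge\frac{p_0}2,\quad\mathbb E|\Xi|^2\le8R^2,\quad\mathbb P\{\operatorname{dist}(\Xi,E)>\zeta\sqrt d\}\le\frac{p_0}8 .$$

If a Borel set $S$ satisfies $\mathbb P(\Xi\notin S)\le p_0/4$, then $\int_S\bar g\,d\rho\ge p_0/4$. Cauchy–Schwarz therefore gives

$$\mathbb P(\Xi\notin S)\le p_0/4\quad\Longrightarrow\quad\rho(S)\ge p_0^2/128. \tag{A.16}$$

*Step 3: the sets $A$ fall into few classes.* Make the preceding choices for each $A$. All the maps $\Xi_A$ lie in one Hilbert space, namely $L_2(\{1,\dots,M\}\times\mathbb R^{md};\mathbb R^d)$.

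Fix $\varepsilon_2>0$ with $16\varepsilon_2^2/\zeta^2\le p_0/8$. By (F4), each $\Xi_A$ is within $\varepsilon_2\sqrt d$ of its projection onto the maps that are polynomials of a fixed constant degree in $G$. This subspace has dimension $Md^{O(1)}$. Since $\log(R/\sqrt d)=\log(1/s)\le d$, its ball of radius $3R$ has an $\varepsilon_2\sqrt d$-net with $\exp(Md^{O(1)})$ points.

Group the sets $A$ by net point, and choose one representative $A^*$ in each class. Let $E^*$ be the set given by Lemma 1 for $A^*$. For every $A$ in the class, $\|\Xi_A-\Xi_{A^*}\|\le4\varepsilon_2\sqrt d$. Consequently,

$$\mathbb P\{\operatorname{dist}(\Xi_A,E^*)>2\zeta\sqrt d\}\le p_0/4 .$$

By (A.16) and $\nu_t\ge Z\rho$, the diffusion started from $A$ satisfies

$$\nu_t\{\operatorname{dist}(\cdot,E^*)\le2\zeta\sqrt d\}\ge Zp_0^2/128. \tag{A.17}$$

*Step 4: a container for part of $A$.* Let $O^*=\{\operatorname{dist}(\cdot,E^*)\le3\zeta\sqrt d\}$, and round $t$ up to a multiple $t'$ of $1/d$. From a point of norm $O(R)$, the diffusion moves by $O(1)$ in $L_2$ during a time at most $1/d$. Thus (A.17) gives, for large $d$,

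$$\nu_{t'}(O^*)\ge Zp_0^2/256\ge2e^{-\varepsilon_0d}.$$

For $x\in\mathcal X$, let $\psi(x)$ be the probability that $U_{t'}\in O^*$ when $U_0=\chi_dx/s$. The average of $\psi$ over $A$ is $\nu_{t'}(O^*)$. By stationarity and (A.15) applied to $A^*$, we have $\int\psi\,d\mu=\gamma(O^*)\le e^{-u_0d/2}$. The set $C=\{\psi\ge e^{-u_0d/4}\}$ therefore satisfies

$$\mu(C)\le e^{-u_0d/4},\qquad\mu(A\cap C)\ge e^{-\varepsilon_0d}\mu(A). \tag{A.18}$$

This set depends only on the class of $A$ and on $t'$, which has $O(d)$ possible values. The sets so obtained form a family $\mathcal C_0$ with at most $\exp(ne^{-\eta d}d^{O(1)})$ members.

*Step 5: iteration.* Let $A$ now be any $r$-avoidable set. While its remaining part has measure at least $e^{-c_0d}$, apply (A.18) to that part and remove the resulting $C$. The remainder is still $r$-avoidable. The process ends after at most $k=\lceil c_0de^{\varepsilon_0d}\rceil$ removals.

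Let $\mathcal C$ consist of all unions of at most $k$ members of $\mathcal C_0$. For large $d$, each union has measure at most $ke^{-u_0d/4}\le e^{-\varepsilon_0d}$, and

$$\log|\mathcal C|\le k\,ne^{-\eta d}d^{O(1)}\le ne^{-\varepsilon_0d}.$$

All three properties hold. ∎

## A.5 Proof of Example 1

By (F1) and (A.1), a function in $\mathcal H(\beta,L)$ differs from its median by more than $Lt^\beta$ on a set of measure at most $2e^{-(d-1)t^2/2}$. Its variance is thus $O(L^2d^{-\beta})$. When $\varphi\ge d^{-1/2}$, this tends to zero by Assumption 2. The clipped sample mean then satisfies (3.2), and its class has size $O(\log d)=o(n)$.

For constant $\tilde f$, the functions $a=g-\tilde f$ and $v=w+\Gamma$ are ReLU networks with one hidden layer. The identity

$$\hat f-\tilde f=(a)_+-(-a)_+-(a-v)_++(-a-v)_+$$

gives the second layer.

Suppose $\varphi<d^{-1/2}$, and take the Voronoi cells of a maximal $4\varphi$-separated set. Each cell contains a cap of radius $2\varphi$ and has diameter at most $8\varphi$. By (A.1), each has measure at least $1.5^d/n$ for large $d$.

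Since $\log n=o(d^2)$, Chernoff and Gaussian tail bounds apply simultaneously to all cells. With probability tending to one, every cell holds at least $1.5^d/2$ observations and its average noise is $o(1)$. On this event the clipped cell averages satisfy $D_{\tilde f}\le L(9\varphi)^\beta+o(1)$ everywhere. They are bounded, so (3.2) follows. Their class has size at most $n\,1.5^{-d}\log(2d+1)=o(n)$. ∎
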